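\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{res}{\bf Result}
\newtheorem{lem}{\bf Lemma}
\newcommand{\SR}[1]{SR_{\mathrm{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Short Proof of the Sum-Capacity Bounds for One-sided Gaussian Fading Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user Gaussian broadcast channel in which one gain is constant and the other fades over finitely many states, known only at the receivers, that lie on both sides of the constant gain. A theorem of Jafarian and Vishwanath gives explicit upper and lower bounds on the sum-capacity. They coincide in a specified range of parameters, and elsewhere differ by at most a constant independent of the power. We give a short proof of this theorem. One linear estimator and the I-MMSE identity express the two bounds through the maximum and the minimum of the same concave function of one variable, and every case follows from its concavity.
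\end{abstract}

\section{Introduction}

In a one-sided fading broadcast channel, a transmitter of average power at most $Q>0$ sends independent messages to two receivers, which observe
\[
Y_1=HX+N_1,\qquad Y_2=gX+N_2 .
\]
The noises are standard Gaussian and $g$ is a constant. The fade $H$ takes the values $0<h_1<\dots<h_n$ with positive probabilities $p_1,\dots,p_n$. Fades and noises are i.i.d.\ over time and independent of each other and of the messages. The receivers see the fades, while the transmitter knows only their law. We assume $h_1<g<h_n$, since otherwise the channel is degraded.

The capacity region without fading is classical \cite{bergmans}. Fading known only at the receivers was studied by Tuninetti and Shamai \cite{ts}. For the one-sided channel, Jafarian and Vishwanath \cite{jv08} gave the theorem considered here. Their argument applies a conditional form of Costa's entropy power inequality (EPI) \cite{costa} and sets up a program in $n$ entropies with $n$ free weights. It then counts the roots of a rational function and treats five ranges of one root separately. Their sequel \cite{jv11} handles weighted sums by adding constraints from Shannon's EPI and checking KKT conditions under a majorization hypothesis. These are the only earlier arguments for the theorem that we know. Tse and Yates \cite{ty} use the I-MMSE identity of \cite{gsv}, which links mutual information to the minimum mean-square error (MMSE), to approximate the capacity region within a universal constant for all fading laws. Their bound does not yield the exact values in \cite{jv08}.

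In this paper, we prove the theorem of \cite{jv08} with the same constants. We invoke no EPI, solve no multivariate program and count no roots. The idea is to take the MMSE at the constant receiver as the only variable. This one number bounds the information in all fading states at once, and the resulting bound is concave in it. Apart from textbook facts, the only result we use without proof is the I-MMSE identity. The argument also closes the gap in Case~3 of \cite{jv08}, a conclusion already stated in \cite[Theorem~4]{jv11}.

Our key inequality, Lemma~\ref{key}, is not new as a statement. It is an integrated form of the single-crossing property of Guo, Wu, Shamai and Verd\'u \cite{gwsv}, and a tangent-line form of Costa's inequality. We prove it in a few lines, without differentiating the MMSE, by combining the incremental channel of \cite{gsv} with a suboptimal estimator in the manner of \cite{vg,rioul}; see also \cite{rpd}. Our contribution is the reduction of the whole theorem to this inequality and one concave function.

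Section~\ref{background} recalls two standard tools. Section~\ref{outerbound} derives and evaluates the outer bound. Section~\ref{innerbound} evaluates the inner bound and proves the theorem, and Section~\ref{conclusion} concludes.

\section{Preliminaries}
\label{background}

Logarithms are natural, and $\SR{cap}$ denotes the sum-capacity. The single-user capacities are
\[
C_1=\sum_{i=1}^n\frac{p_i}{2}\log(1+h_i^2Q),\quad
C_2=\frac12\log(1+g^2Q).
\]
Let $(U,X)$ satisfy $\E X^2\le Q$, and let $N$ be a standard Gaussian independent of $(U,X)$. For $s\ge0$, put $Z_s=\sqrt{s}\,X+N$ and
\[
\cI(s)=I(X;Z_s|U),\quad m(s)=\E\big[(X-\E[X|U,Z_s])^2\big].
\]
The I-MMSE identity states that
\begin{equation}
\label{immse}
\cI(s)=\frac12\int_0^s m(t)\,dt .
\end{equation}
For constant $U$ this is \cite[Theorem~1]{gsv}, which holds for every input with finite second moment. The general case follows by applying it given $U=u$ and averaging.

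As in \cite{jv08}, we start from the K\"orner--Marton bound \cite{marton}, here in the form
\begin{equation}
\label{km}
\SR{cap}\le C_2+\sup_{(U,X)}\ \sum_{i=1}^n p_i\big[\cI(h_i^2)-\cI(g^2)\big],
\end{equation}
where the supremum is over all pairs with $\E X^2\le Q$. For completeness, the Appendix gives its standard derivation.

\section{Outer-bound}
\label{outerbound}

Let $M=Q/(1+g^2Q)$. The next lemma bounds all the brackets in (\ref{km}) in terms of one number.

\begin{lem}
\label{key}
Let $\E X^2\le Q$ and $v=m(g^2)$. Then $0\le v\le M$, and for every $s\ge0$,
\[
\cI(s)-\cI(g^2)\le\frac12\log\big(1+(s-g^2)v\big).
\]
\end{lem}

\begin{IEEEproof}
Fix $a\ge0$ and $\delta>0$, and let $Z'=\sqrt\delta\,X+N'$ with a fresh standard Gaussian $N'$. A rotation turns $(Z_a,Z')$ into a copy of $Z_{a+\delta}$ and an independent pure noise. So the MMSE of $X$ given $(U,Z_a,Z')$ is $m(a+\delta)$. With $\hat X=\E[X|U,Z_a]$, we have
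\[
\frac{\hat X+m(a)\sqrt\delta\,Z'}{1+\delta m(a)}-X
=\frac{(\hat X-X)+m(a)\sqrt\delta\,N'}{1+\delta m(a)} .
\]
The left side is the error of an estimator based on $(U,Z_a,Z')$. Since $N'$ is independent of $\hat X-X$, taking mean squares gives
\begin{equation}
\label{step}
m(a+\delta)\le\frac{m(a)}{1+\delta m(a)} .
\end{equation}

Take $a=0$ and $\delta=g^2$. As $m(0)\le Q$, we get $v\le M<1/g^2$. Hence
\[
r(t)=\frac{v}{1+(t-g^2)v}
\]
has a positive denominator for all $t\ge0$. If $t>g^2$, then (\ref{step}) with $a=g^2$ and $\delta=t-g^2$ says that $m(t)\le r(t)$. If $t<g^2$, then (\ref{step}) with $a=t$ and $\delta=g^2-t$ rearranges to $m(t)\ge r(t)$. Therefore, on whichever side of $g^2$ the point $s$ lies,
\[
\int_{g^2}^s m(t)\,dt\le\int_{g^2}^s r(t)\,dt=\log\big(1+(s-g^2)v\big).
\]
Now apply (\ref{immse}).
\end{IEEEproof}

Define the strictly concave function
\[
\phi(v)=\sum_{i=1}^n\frac{p_i}{2}\log\big(1+(h_i^2-g^2)v\big)
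\]
on the open interval $J\supset[0,1/g^2]$ where all the arguments of the logarithms are positive. Note that $\phi$ does not involve $Q$. Inserting Lemma~\ref{key} into (\ref{km}) gives the outer bound
\begin{equation}
\label{upp}
\SR{cap}\le\SR{upp}\triangleq C_2+\max_{0\le v\le M}\phi(v).
\end{equation}

This finishes the converse. It remains to write (\ref{upp}) in the terms of \cite{jv08}, where the cases are defined through
\[
T(x)=\sum_{i=1}^n\frac{p_i}{x+1/h_i^2}-\frac{1}{x+1/g^2}.
\]
We substitute $v=\mu(x)\triangleq x/(1+g^2x)$, with $\mu(\pm\infty)=1/g^2$. The map $\mu$ takes $[0,Q]$ onto $[0,M]$, and
\begin{equation}
\label{sub}
1+(h_i^2-g^2)\mu(x)=\frac{1+h_i^2x}{1+g^2x}.
\end{equation}
In particular,
\begin{equation}
\label{ends}
\phi(0)=0,\qquad \phi(M)=C_1-C_2 .
\end{equation}

\begin{lem}
\label{root}
The function $T$ has at most one real root outside $[-1/h_1^2,-1/h_n^2]$. Let $x^*$ be this root, or $+\infty$ if there is none. Then $v^*=\mu(x^*)$ is the maximizer of $\phi$ on $J$.
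\end{lem}

\begin{IEEEproof}
Since $h_1<g<h_n$, the interval $J$ is bounded and $\phi\to-\infty$ at both ends. So $\phi$ has exactly one critical point, its maximizer. The ratios in (\ref{sub}) are all positive exactly when $x\notin[-1/h_1^2,-1/h_n^2]$. Thus $\mu$ maps these real $x$ bijectively onto $J\setminus\{1/g^2\}$. By (\ref{sub}), $T(x)=2\phi'(\mu(x))\mu'(x)$ there, and $\mu'\ne0$. Hence $T(x)=0$ exactly when $\mu(x)$ is the critical point, and there is no such $x$ exactly when the critical point is $1/g^2$.
\end{IEEEproof}

The cases of \cite{jv08} are
\begin{align*}
\textbf{Case 1: }\ &x^*\in[0,Q],\\
\textbf{Case 2: }\ &x^*\in B_1\cup B_2\cup B_3,\\
\textbf{Case 3: }\ &x^*\in[-Q-2/h_1^2,\,-1/h_1^2],
\end{align*}
where $B_1=[-\infty,-Q-2/h_1^2]$, $B_2=[-1/h_n^2,0]$ and $B_3=[Q,+\infty]$.

\begin{res}
\label{values}
The outer bound (\ref{upp}) equals
\[
\SR{upp}=
\begin{cases}
C_2+\phi(v^*)&\text{in Case 1},\\
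C_2&\text{if }x^*\in B_2,\\
C_1&\text{if }x^*\in B_1\cup B_3\text{ or in Case 3}.
\end{cases}
\]
\end{res}

\begin{IEEEproof}
In the first line, $v^*\in[0,M]$. In the second, $-1/g^2<x^*\le0$, so $v^*\le0$. In the third, $x^*\ge Q$ or $x^*<-1/g^2$, so $v^*\ge M$. By concavity, the maximum over $[0,M]$ is attained at $v^*$, $0$ and $M$, respectively. Now use (\ref{ends}).
\end{IEEEproof}

\section{Inner-bound}
\label{innerbound}

The lower bound in \cite{jv08} is
\begin{align*}
\SR{ach}=\max_{0\le\beta\le1}\Big[&\frac12\log(1+\beta g^2Q)\\
&+\sum_{i=1}^n\frac{p_i}{2}\log\frac{1+h_i^2Q}{1+\beta h_i^2Q}\Big].
\end{align*}

\begin{lem}
\label{ach}
$\SR{ach}=\max(C_1,C_2)$, and this sum-rate is achievable.
\end{lem}

\begin{IEEEproof}
By (\ref{sub}), the bracket equals $C_1-\phi(\mu(\beta Q))$. So
\begin{equation}
\label{low}
\SR{ach}=C_1-\min_{0\le v\le M}\phi(v).
\end{equation}
A concave function attains its minimum at an endpoint, and (\ref{ends}) gives the value. It is achieved by serving only the user with the larger capacity.
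\end{IEEEproof}

\begin{thm}
\label{main}
For the channel above, with $0<h_1<g<h_n$ and $Q>0$, we have $\SR{ach}\le\SR{cap}\le\SR{upp}$. Moreover:
\begin{itemize}
\item[(a)] In Cases 1 and 3,
\[
\SR{upp}\le C_2+\Gamma\le\SR{ach}+\Gamma,
\]
where the constant
\[
\Gamma=\sum_{i=1}^n\frac{p_i}{2}\log|1+h_i^2x^*|-\frac12\log|1+g^2x^*|
\]
does not depend on $Q$.
\item[(b)] In Cases 2 and 3, $\SR{upp}=\SR{ach}$. The sum-capacity is then $C_2$ if $x^*\in B_2$, and $C_1$ otherwise.
\end{itemize}
\end{thm}

\begin{IEEEproof}
The first claim is Lemma~\ref{ach} together with (\ref{upp}). By (\ref{sub}) and Lemma~\ref{root}, $\Gamma=\phi(v^*)=\max_J\phi$, which does not involve $Q$. Since $C_2\le\SR{ach}$, part (a) follows from (\ref{upp}). In Cases 2 and 3, Result~\ref{values} shows that $\SR{upp}$ is the stated single-user capacity, which is at most $\SR{ach}$. This proves (b).
\end{IEEEproof}

\emph{Relation to the original statement.} The upper bounds named in \cite[Theorem~1]{jv08} have the form $D+C$, where
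\begin{align*}
D&=\sum_{i=1}^n\frac{p_i}{2}\log\Big|x+\frac1{h_i^2}\Big|-\frac12\log\Big|x+\frac1{g^2}\Big|,\\
C&=\frac12\log\Big(Q+\frac1{g^2}\Big)-\sum_{i=1}^n\frac{p_i}{2}\log\frac1{h_i^2}.
\end{align*}
Here $x=x^*$ in Cases 1 and 3, $x=0$ on $B_2$, and $x=Q$ on $B_1\cup B_3$. By (\ref{sub}), $D+C=C_2+\phi(\mu(x))$, which is $C_2+\Gamma$, $C_2$ and $C_1$, respectively. The gap constant in \cite{jv08} is $\Gamma$. Theorem~\ref{main} thus proves that each of these bounds is valid and has the gap claimed for it.\footnote{We prove the closed forms directly, not as values of the auxiliary program in \cite{jv08}. In Case 2 they correspond to the top or bottom corner of that program's box of entropies. Its objective is unchanged when all the entropies are shifted equally, so such a corner is optimal only if it is stationary, which requires $T(Q)=0$ or $T(0)=0$. That program alone therefore does not give Case 2.}

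We do not determine the sum-capacity when $0<x^*<Q$.\footnote{Theorem 4 of \cite{jv11}, read at weight $w=1$, asserts tightness there too. However, the decodability condition (19) of that paper then becomes $\phi(M)\ge\phi(v^*)$, which fails by strict concavity.}

\emph{Intuition.} A Gaussian input of power $x$ has MMSE $\mu(x)$ at the constant receiver. Lemma~\ref{key} compares an arbitrary input with the Gaussian one that has the same MMSE there. Relative to the gain $g$, the Gaussian input gains at least as much information in every stronger state, and loses no more in every weaker state. A single Gaussian input is therefore extremal for all the states together, and no weighting of the states is needed.

\section{Conclusion}
\label{conclusion}

For the one-sided channel with finitely many fades and $h_1<g<h_n$, equations (\ref{upp}) and (\ref{low}) read
\[
C_1-\min_{[0,M]}\phi\ \le\ \SR{cap}\ \le\ C_2+\max_{[0,M]}\phi .
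\]
The two sides agree when the concave function $\phi$ peaks outside $(0,M)$. Otherwise they differ by at most the height of the peak, which does not depend on the transmit power.

\appendix[Derivation of the Bound (\ref{km})]

Consider a code of length $L$ with independent uniform messages $W_1,W_2$ of rates $R_1,R_2$, and with $\sum_j\E X_j^2\le LQ$. Write $V_j=(Y_{1,j},H_j)$ and $S_j=Y_{2,j}$. The fades are independent of $(W_2,S^L)$, so they do not help receiver 2. By Fano's inequality and the independence of the messages, along any reliable sequence of codes,
\begin{align*}
&L(R_1+R_2)-o(L)\\
&\quad\le I(W_2;S^L)+I(X^L;V^L|W_2)\\
&\quad= I(X^L;S^L)+I(X^L;V^L|W_2)-I(X^L;S^L|W_2)\\
&\quad\le LC_2+d_L-d_0,
\end{align*}
where
\[
d_j=I(X^L;V_1,\dots,V_j,S_{j+1},\dots,S_L|W_2).
\]
Put $U_j=(W_2,V_1,\dots,V_{j-1},S_{j+1},\dots,S_L)$. The fade and the noises at time $j$ are independent of $(X^L,U_j)$, so the chain rule gives
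\[
d_j-d_{j-1}=I(X_j;V_j|U_j)-I(X_j;S_j|U_j).
\]
Let $K$ be uniform on $\{1,\dots,L\}$ and independent of everything else, and set $U=(K,U_K)$ and $X=X_K$. Then $\E X^2\le Q$, and averaging over $j$ gives
\[
\frac{d_L-d_0}{L}=\sum_{i=1}^n p_i\,\cI(h_i^2)-\cI(g^2).
\]
Letting $L\to\infty$ proves (\ref{km}).

\end{document}
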